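\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Kinf}{\mathcal{K}_\infty}

\begin{document}

\begin{abstract}
In this paper, we revisit the compositionality theorem of Nejati, Soudjani and Zamani. It asserts that, under a $\max$-type small-gain condition and a concavity condition, a rescaled maximum of local barrier certificates is a barrier certificate for a network of stochastic switched systems. We first show that the theorem is \emph{false} as stated: two scalar subsystems with independent bounded noises meet all its hypotheses, yet the maximum grows in expectation and the network diverges almost surely. We then prove a corrected theorem from one pointwise inequality and linearity of expectation. Its hypothesis on the gains is also necessary if the conclusion is to hold for all networks with those gains, dependent noises being allowed. For linear gains and scalings, it asks that the \emph{sum} over subsystems of their largest scaled gains be less than one, and it is then necessary even for independent noises. The $\max$-type condition is shown to suffice when it has a uniform margin, the concavity condition holds, and the local inequalities hold pathwise. We also give short proofs of the accompanying exit-probability and dwell-time theorems.
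\end{abstract}

\title[Max-Type Composition of Barrier Certificates]{Max-Type Composition of Barrier Certificates for Stochastic Switched Systems: A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

{\bf Motivations.}
A barrier certificate bounds the probability that a stochastic system enters an unsafe set. Certificates are expensive to find in high dimension, so one would like to compute them for small subsystems and then combine them. For deterministic networks, small-gain theory combines Lyapunov functions by taking a rescaled maximum~\cite{DRW10}. The main theorem of Nejati, Soudjani and Zamani~\cite[Theorem~4.5]{NSZ20a} asserts that the same construction works for barrier certificates of stochastic switched systems.

That theorem cannot be proved at its stated strength, because it is false. Its proof bounds the expectation of a maximum by the maximum of the expectations, whereas the inequality goes the other way. We therefore determine for which gains the conclusion is true, and give a short proof for all of them.

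{\bf Contributions.}
We first give a two-dimensional counterexample (Proposition~\ref{prop:false}). It also refutes the resulting safety guarantee, even on compact state sets. We then prove the corrected theorem (Theorem~\ref{thm:main}). It keeps the systems, the local certificates, the composite function and the conclusion of~\cite{NSZ20a}, and changes only the condition on the gains and scalings. The proof bounds the maximum by an affine function of the local certificates, and needs neither concavity nor Jensen's inequality. A separate converse shows that it covers every choice of gains and scalings for which the original conclusion holds for all networks. The converse uses a noise shared by the subsystems, except in the linear case, where independent noises suffice (Corollary~\ref{cor:linear}).

The corrected condition is demanding for large networks. We therefore also show that the $\max$-type condition, with a uniform margin and the original concavity hypothesis, is enough when the local inequalities hold pathwise (Theorem~\ref{thm:path}). The other two theorems of~\cite{NSZ20a}, on exit probabilities from the initial set and on dwell-times, are correct. We prove slightly stronger versions of both in a few lines (Theorems~\ref{thm:exit} and~\ref{thm:dwell}).

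{\bf Related Work.}
The framework and the candidate certificates below are those of~\cite{NSZ20a}. A version of the compositionality theorem without switching appears in~\cite[Theorem~4.4]{ALZ21}, and our counterexample applies to it too. Constructions based on sums of certificates, such as~\cite{NSZ20b}, do not involve the faulty step. Abate, Debauche, Giacobbe and Roy~\cite[Remark~3]{ADGR26} observe, for path-complete certificates, that a maximum cannot be propagated through a probability kernel. In comparison, we treat interconnections and find the exact condition on their gains.

The tools we use are classical. The affine bound adapts the inequality $\max_i\xi_i\le a+\sum_i(\xi_i-a)^+$ used by Lai and Robbins~\cite{LR76}; see also~\cite{BNT06}. The converse rests on the usual duality argument for moment problems~\cite{Kem68}, and Theorem~\ref{thm:path} is the deterministic small-gain argument run along each sample path. Exit bounds of the kind in Theorem~\ref{thm:exit} are due to Kushner~\cite[Chapter~III]{Kus67}. They are reproved by a supermartingale construction in~\cite{CCTA23} and by induction on the horizon in~\cite{CLY25}. Our proof is a short induction of the latter kind.

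\section{Discrete-Time Stochastic Switched Systems}

\subsection{Notation}
We write $\|\cdot\|$ for the infinity norm, $|\cdot|$ for the Euclidean norm, $e_i$ for the $i$th unit vector, and $s^+=\max\{s,0\}$. The class $\Kinf$ consists of the increasing homeomorphisms of $\R_{\ge0}$. The identity is $\mathcal I_d$, and $\varphi<\mathcal I_d$ means that $\varphi(s)<s$ for all $s>0$. Sets and maps are Borel throughout.

\subsection{Switched Systems and Their Augmentation}
A discrete-time stochastic switched system has a state set $X$ and an internal input set $W$ in Euclidean spaces, a finite set of modes $P$, and dynamics
\[
x(k+1)=f_{p(k)}(x(k),w(k),\varsigma(k)),\qquad y(k)=h(x(k)),
\]
where the noises $\varsigma(0),\varsigma(1),\dots$ are i.i.d.

A dwell-time $k_d\ge1$ is enforced through the augmented state
\[
z=(x,p,l)\in\X:=X\times P\times\{0,\dots,k_d-1\}.
\]
Its successor is $z'=(f_p(x,w,\varsigma),p',l')$, where the next mode $p'$ is chosen before the noise is drawn. The choice $p'=p$ is always \emph{admissible} and gives $l'=\min\{l+1,k_d-1\}$. A choice $p'\ne p$ is admissible only when $l=k_d-1$, and gives $l'=0$. Initial and unsafe sets $X_0,X_1\subseteq X$ are lifted to
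\[
\X_0=X_0\times P\times\{0\},\qquad \X_1=X_1\times P\times\{0,\dots,k_d-1\}.
\]
For a system with one mode and $k_d=1$, we identify $z$ with $x$. One-step expectations are taken over $\varsigma$, with $z$, $w$ and $p'$ fixed.

\section{Augmented Control (Pseudo-)Barrier Certificates}

We recall the two notions of certificate from~\cite{NSZ20a}. The first is meant for subsystems and the second for networks.

\begin{definition}\label{def:apbc}
Let $\alpha\in\Kinf$, $\rho\in\Kinf\cup\{0\}$, $0<\kappa<1$, $\gamma,\psi\ge0$ and $\lambda>0$. An augmented control pseudo-barrier certificate (APBC) with these parameters is a function $\B:\X\to\R_{\ge0}$ such that
\begin{equation}\label{eq:levels}
\B(z)\ge\alpha(\|h(x)\|)\ \text{on }\X,\qquad \B\le\gamma\ \text{on }\X_0,\qquad \B\ge\lambda\ \text{on }\X_1,
\end{equation}
and such that every $z\in\X$ has an admissible next mode for which
\begin{equation}\label{eq:local}
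\E\,\B(z')\le\max\{\kappa\B(z),\rho(\|w\|),\psi\}\qquad\text{for all }w\in W.
\end{equation}
\end{definition}

\begin{definition}\label{def:abc}
For a system without internal inputs, $\B:\X\to\R_{\ge0}$ is an augmented control barrier certificate (ABC) if there are $0<\kappa<1$, $\psi\ge0$ and $0\le\gamma<\lambda$ such that $\B\le\gamma$ on $\X_0$, $\B\ge\lambda$ on $\X_1$, and every $z\in\X$ has an admissible next mode for which
\begin{equation}\label{eq:global}
\E\,\B(z')\le\max\{\kappa\B(z),\psi\}.
\end{equation}
\end{definition}

An ABC defines a feedback: order the modes and take the first admissible one that satisfies~\eqref{eq:global}. This feedback is Borel by Tonelli's theorem. Since $\B\ge\lambda$ on $\X_1$, the next theorem bounds the probability of reaching the unsafe set.

\begin{theorem}\label{thm:exit}
Let $\B$ be an ABC, run the system under this feedback from $z(0)\in\X_0$, and put $\pi_T=\PP\{\max_{0\le k\le T}\B(z(k))\ge\lambda\}$. Then
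\begin{align}
\pi_T&\le1-\Big(1-\frac\gamma\lambda\Big)\Big(1-\frac\psi\lambda\Big)^T&&\text{if }\psi\le\lambda,\label{eq:exit1}\\
\pi_T&\le\frac{\psi}{\kappa\lambda}\big(1-(1-\kappa)^T\big)&&\text{if }\psi>\kappa\lambda.\label{eq:exit2}
\end{align}
\end{theorem}

See the Appendix for the proof. The result contains~\cite[Theorem~3.3]{NSZ20a}, which tacitly assumes $z(0)\in\X_0$, states~\eqref{eq:exit1} for $\psi\le\kappa\lambda$, and has an additional nonnegative term in~\eqref{eq:exit2}.

\section{Compositional Construction of ABC}

Consider $N$ subsystems, indexed by $i$. Split their outputs as $h_i=[h_{i1};\dots;h_{iN}]$ and their internal inputs as $w_i=[w_{ij}]_{j\ne i}$. The \emph{network} is obtained by setting $w_{ij}=h_{ji}(x_j)$, where these values are assumed to lie in the input sets. Its state is $z=(z_1,\dots,z_N)$, and each subsystem obeys its own dwell-time. As in the proof of~\cite[Theorem~4.5]{NSZ20a}, the initial and unsafe sets are $\X_0=\prod_i\X_{0i}$ and $\X_1=\prod_i\X_{1i}$. The vector $(\varsigma_1,\dots,\varsigma_N)$ is i.i.d.\ in time. Its components are not required to be independent, here or in~\cite{NSZ20a}.

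Suppose that subsystem $i$ has an APBC $\B_i$, and choose scalings $\sigma_i\in\Kinf$. We call $(\alpha_i,\rho_i,\kappa_i,\gamma_i,\lambda_i,\psi_i,\sigma_i)_{i\le N}$ the \emph{data} of the network. The gains are $\kappa_{ii}(s)=\kappa_is$ and $\kappa_{ij}=\rho_i\circ\alpha_j^{-1}$ for $j\ne i$. The candidate certificate is
\begin{equation}\label{eq:B}
\B(z)=\max_i\sigma_i^{-1}(\B_i(z_i)).
\end{equation}
Throughout this section we assume, with~\cite{NSZ20a}, that
\begin{equation}\label{eq:gap}
\gamma:=\max_i\sigma_i^{-1}(\gamma_i)<\lambda:=\max_i\sigma_i^{-1}(\lambda_i).
\end{equation}
By~\eqref{eq:levels}, $\B\le\gamma$ on $\X_0$ and $\B\ge\lambda$ on $\X_1$. Hence only~\eqref{eq:global} is in question.

\begin{claim}[{\cite[Theorem~4.5]{NSZ20a}}]\label{claim}
Suppose that the composition of the gains along every cycle is less than $\mathcal I_d$, that
\begin{equation}\label{eq:sg}
\sigma_i^{-1}\circ\kappa_{ij}\circ\sigma_j<\mathcal I_d\qquad\text{for all }i,j,
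\end{equation}
and that $\max_i\sigma_i^{-1}$ is concave. Then $\B$ is an ABC.
\end{claim}

\begin{proposition}\label{prop:false}
Claim~\ref{claim} is false. There is a network of two scalar subsystems, with independent bounded noises, linear gains, $\sigma_i=\mathcal I_d$ and $\psi_i=0$, that satisfies its hypotheses and for which $\B$ is not an ABC. Moreover, no function is an ABC with $\psi=0$ for this network.
\end{proposition}

The network is given in Section~\ref{sec:counter}. To state the corrected theorem, define for $t,a\ge0$
\[
m_i(t)=\max\Big\{\psi_i,\ \max_j\kappa_{ij}(\sigma_j(t))\Big\},\qquad
c_i(a)=\sup_{s>a}\frac{s-a}{\sigma_i(s)}.
\]
Here $m_i(t)$ will bound the next mean of $\B_i$ when $\B=t$, and $c_i(a)$ is the least slope $c$ such that $s\le a+c\,\sigma_i(s)$ for all $s\ge0$. Put
\begin{equation}\label{eq:G}
G(t)=\inf_a\Big\{a+\sum_{i=1}^Nc_i(a)\,m_i(t)\Big\},
\end{equation}
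where $a\ge0$ ranges over the values for which all $c_i(a)$ are finite, and $\inf\emptyset=\infty$. The function $G$ is nondecreasing and depends only on the data. The following is our main result.

\begin{theorem}\label{thm:main}
Fix data satisfying~\eqref{eq:gap}.
\begin{enumerate}
\item[(a)] Suppose that there are $0<\kappa<1$ and $t_0\ge0$ with
\begin{equation}\label{eq:crit}
G(t)\le\kappa t\qquad\text{for all }t\ge t_0.
\end{equation}
Then $\B$ is an ABC, with constants $\kappa$ and $\psi=\kappa t_0$, for every network with these data.
\item[(b)] If there are no such $\kappa$ and $t_0$, then $\B$ fails to be an ABC for some network with these data, whose subsystems share their noise.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:linear}
Fix data satisfying~\eqref{eq:gap}, with $\sigma_i(s)=d_is$ and $\kappa_{ij}(s)=k_{ij}s$, and put $\theta_i=\max_jk_{ij}d_j/d_i$. Then $\B$ is an ABC for every network with these data if and only if
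\[
\theta_1+\dots+\theta_N<1.
\]
In that case one may take $\kappa=\sum_i\theta_i$ and $\psi=\kappa\max_i\psi_i/(d_i\theta_i)$. The equivalence remains true if only networks with independent noises are considered.
\end{corollary}

Both results are proved in the Appendix. For comparison, condition~\eqref{eq:sg} reads $\max_i\theta_i<1$ in the linear case.

\begin{remark}
Let
\begin{equation}\label{eq:Phi}
\Phi(b)=\max_i\sigma_i^{-1}(b_i),\qquad b\in\R_{\ge0}^N.
\end{equation}
The proof in~\cite{NSZ20a} applies Jensen's inequality to $\Phi$, while the hypothesis concerns the function $\max_i\sigma_i^{-1}$ of one variable. Reading the hypothesis as concavity of $\Phi$ would make Claim~\ref{claim} vacuous for $N\ge2$. Indeed, $\Phi$ equals $1$ at $\sigma_1(1)e_1$ and at $\sigma_2(1)e_2$, and is less than $1$ at their midpoint.
\end{remark}

By Theorem~\ref{thm:main}(b), a condition weaker than~\eqref{eq:crit} must use more than the data. One way to do so is to let the noise enter only through the last term of~\eqref{eq:local}.

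\begin{assumption}\label{ass:path}
Each $\B_i$ satisfies~\eqref{eq:levels}, and there is a constant $\bar\psi_i<\infty$ with the following property, which takes the place of~\eqref{eq:local}. Every $z_i$ has an admissible next mode such that, for each $w_i$,
\[
\B_i(z_i')\le\max\{\kappa_i\B_i(z_i),\rho_i(\|w_i\|),\Psi_i\}\qquad\text{almost surely},
\]
for some random variable $\Psi_i\ge0$ with $\E\Psi_i\le\bar\psi_i$.
\end{assumption}

\begin{theorem}\label{thm:path}
Let Assumption~\ref{ass:path} and~\eqref{eq:gap} hold, let $\phi=\max_i\sigma_i^{-1}$ be concave, and suppose that for some $\theta<1$,
\begin{equation}\label{eq:margin}
\sigma_i^{-1}\circ\kappa_{ij}\circ\sigma_j(s)\le\theta s\qquad\text{for all }i,j\text{ and }s\ge0.
\end{equation}
Then $\B$ is an ABC with any $\kappa\in(\theta,1)$ and $\psi=\frac{\kappa}{\kappa-\theta}\,\phi\big(\sum_i\bar\psi_i\big)$.
\end{theorem}

See the Appendix for the proof.

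\begin{remark}
The margin~\eqref{eq:margin} cannot be weakened to~\eqref{eq:sg}, even without noise. On $\R_{\ge0}^2$ take $x_1'=\rho(x_2)$ and $x_2'=\rho(x_1)$, with $\rho(s)=s-\ln(1+s)$. Let $\B_i=x_i$, $\rho_i=\rho$ and $\alpha_i=\sigma_i=\mathcal I_d$. Then~\eqref{eq:sg} holds, but $\B(x')=\rho(\B(x))$ and $\rho(s)/s\to1$ as $s\to\infty$. So~\eqref{eq:global} fails for all $\kappa<1$ and $\psi$.
\end{remark}

\begin{remark}
The product $\X_1$ consists of the states in which all subsystems are unsafe at once. If one unsafe subsystem makes the network unsafe, one should take $\lambda=\min_i\sigma_i^{-1}(\lambda_i)$ in~\eqref{eq:gap}. Nothing else changes, since~\eqref{eq:global} does not involve $\lambda$.
\end{remark}

\section{Construction of APBC}

An APBC can be assembled from certificates of the individual modes. A control barrier certificate (CBC) for mode $p$ is a function $\B_p:X\to\R_{\ge0}$ that satisfies Definition~\ref{def:apbc} for the system with the single mode $p$ and $k_d=1$. We mark its parameters with the subscript $p$.

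\begin{theorem}\label{thm:dwell}
Let each mode $p$ have a CBC $\B_p$, and let $\mu\ge1$ satisfy $\B_{p'}\le\mu\B_p$ for all $p,p'$. If $\epsilon>1$ and
\begin{equation}\label{eq:dwell}
k_d\ge\epsilon\,\frac{\ln\mu}{\ln(1/\kappa_p)}\qquad\text{for all }p,
\end{equation}
then $\B(x,p,l)=\kappa_p^{-l/\epsilon}\B_p(x)$ is an APBC.
\end{theorem}

See the Appendix for the proof. The result contains~\cite[Theorem~5.4]{NSZ20a}, where the right-hand side of~\eqref{eq:dwell} is larger by one.

\section{Case Study}

We first present the network that proves Proposition~\ref{prop:false}. We then describe a class of systems for which Claim~\ref{claim} is true.

\subsection{A Divergent Network with Small Gains}\label{sec:counter}
Take two subsystems with one mode, $k_d=1$, $X_i=W_i=\R_{\ge0}$, $h_{ij}(x_i)=x_i$, and
\begin{equation}\label{eq:counter}
x_i'=\varsigma_i\max\{x_i,w_i\}.
\end{equation}
The noises $\varsigma_1,\varsigma_2$ are independent and uniform on $\{\frac12,\frac43\}$. Fix $L>1$, and let $X_{0i}=[0,1]$ and $X_{1i}=[L,\infty)$. Since $\E\varsigma_i=\frac{11}{12}$, the function $\B_i(x_i)=x_i$ is an APBC with
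\[
\alpha_i=\mathcal I_d,\quad\kappa_i=\tfrac{11}{12},\quad\rho_i(s)=\tfrac{11}{12}s,\quad\psi_i=0,\quad\gamma_i=1,\quad\lambda_i=L.
\]
Every gain equals $\frac{11}{12}\mathcal I_d$. Thus~\eqref{eq:gap} and all hypotheses of Claim~\ref{claim} hold with $\sigma_i=\mathcal I_d$.

In the network, $\B(x)=\max\{x_1,x_2\}$ satisfies $\B(x')=M\B(x)$, where $M=\max\{\varsigma_1,\varsigma_2\}$. We have
\[
\E M=\tfrac14\cdot\tfrac12+\tfrac34\cdot\tfrac43=\tfrac98>1.
\]
As $\B$ is unbounded, \eqref{eq:global} fails for every $\kappa<1$ and every $\psi$. It still fails if $\kappa$ may be any function less than $\mathcal I_d$, as in~\cite{ALZ21}.

Furthermore, $\E\ln M=\frac14\ln\frac{32}{27}>0$. Starting from $x(0)=(1,1)$, the strong law of large numbers gives $\B(x(k))\to\infty$ almost surely. Both coordinates of $x(k+1)$ are at least $\frac12\B(x(k))$, so the network reaches $\X_1$ with probability one. An ABC with $\psi=0$ would bound this probability by a number less than one, by~\eqref{eq:exit1}. Hence none exists, and Proposition~\ref{prop:false} is proved.

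The proof in~\cite{NSZ20a} gives $\psi=\max_i\sigma_i^{-1}(\psi_i)=0$ here, and so bounds the probability of ever reaching $\X_1$ by $1/L$. Compact state sets do not rescue this guarantee. Restrict all sets to $[0,2L]$ and cap the right-hand side of~\eqref{eq:counter} at $2L$. The local certificates keep their parameters. The trajectories are unchanged until $\B$ reaches $2L$, which happens almost surely, and one step later both coordinates are at least $L$.

\subsection{Additive Noise and Quadratic Certificates}
Suppose that $f^i_p(x,w,\varsigma_i)=g^i_p(x,w)+\varsigma_i$, where $\varsigma_i$ has mean zero and a finite second moment. Suppose that the APBCs have the form $\B_i(x,p,l)=|Q^i_{pl}x+r^i_{pl}|^2$, that the scalings are linear, and that~\eqref{eq:gap} and~\eqref{eq:margin} hold. For linear gains, the last condition is equivalent to~\eqref{eq:sg}. We show that $\B$ is an ABC with any $\kappa\in(\theta,1)$ and a suitable $\psi$.

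Choose $\eta>0$ with $(1+\eta)^2\theta<\kappa$. With the next mode given by~\eqref{eq:local}, write $\B_i(z_i')=|u+v|^2$, where $u$ is deterministic and $v=Q^i_{p'l'}\varsigma_i$. Since $\E v=0$,
\[
|u|^2\le\E\,\B_i(z_i')\le\max\{\kappa_i\B_i(z_i),\rho_i(\|w_i\|),\psi_i\}.
\]
Comparing $|v|$ with $\eta|u|$ gives $|u+v|\le\max\{(1+\eta)|u|,(1+1/\eta)|v|\}$. Therefore Assumption~\ref{ass:path} holds with $\kappa_i$ and $\rho_i$ multiplied by $(1+\eta)^2$, and with the integrable variable
\[
\Psi_i=(1+\eta)^2\psi_i+(1+1/\eta)^2\max_{p,l}|Q^i_{pl}\varsigma_i|^2.
\]
As the scalings are linear, the new gains satisfy~\eqref{eq:margin} with $(1+\eta)^2\theta$ in place of $\theta$. Theorem~\ref{thm:path} now applies.

Even in this class, $\psi$ must be allowed to grow with $N$. Let $x_i'=\varsigma_i$ be independent standard Gaussians, with $\B_i=x_i^2$, $\rho_i=0$, $\psi_i=1$ and $\sigma_i=\mathcal I_d$. At $x=0$, inequality~\eqref{eq:global} forces $\psi\ge\E\max_{i\le N}\varsigma_i^2$, which tends to infinity with $N$.

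\section{Discussion}
Local inequalities in expectation allow different subsystems to be large on different events, and the maximum collects all these contributions. This is why the $\max$-type small-gain condition fails, and why a sum appears in the exact condition~\eqref{eq:crit}. Under the pathwise hypotheses of Theorem~\ref{thm:path}, the contraction rate does not depend on the number of subsystems, although the offset $\psi$ does. Probability bounds obtained from Claim~\ref{claim}, including those in the case studies of~\cite{NSZ20a}, therefore need a new justification. We have not recomputed them.

\begin{thebibliography}{ADGR26}

\bibitem[ADGR26]{ADGR26}
A.~Abate, V.~Debauche, M.~Giacobbe, and D.~Roy.
Path-complete supermartingale certificates. arXiv:2612.19033, 2026.

\bibitem[ALZ21]{ALZ21}
M.~Anand, A.~Lavaei, and M.~Zamani.
From small-gain theory to compositional construction of barrier certificates for large-scale stochastic systems. arXiv:2101.06916, 2021.

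\bibitem[BNT06]{BNT06}
D.~Bertsimas, K.~Natarajan, and C.-P.~Teo.
Tight bounds on expected order statistics. \emph{Probab. Engrg. Inform. Sci.}, 20:667--686, 2006.

\bibitem[CCTA23]{CCTA23}
R.~K.~Cosner, P.~Culbertson, A.~J.~Taylor, and A.~D.~Ames.
Robust safety under stochastic uncertainty with discrete-time control barrier functions. arXiv:2302.07469, 2023.

\bibitem[CLY25]{CLY25}
Y.~Chen, S.~Li, and X.~Yin.
On the construction of barrier certificates: A dynamic programming perspective. arXiv:2507.17222, 2025.

\bibitem[DRW10]{DRW10}
S.~N.~Dashkovskiy, B.~S.~R\"uffer, and F.~R.~Wirth.
Small gain theorems for large scale systems and construction of ISS Lyapunov functions. \emph{SIAM J. Control Optim.}, 48:4089--4118, 2010.

\bibitem[Kem68]{Kem68}
J.~H.~B.~Kemperman.
The general moment problem, a geometric approach. \emph{Ann. Math. Statist.}, 39:93--122, 1968.

\bibitem[Kus67]{Kus67}
H.~J.~Kushner.
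\emph{Stochastic Stability and Control}. Academic Press, 1967.

\bibitem[LR76]{LR76}
T.~L.~Lai and H.~Robbins.
Maximally dependent random variables. \emph{Proc. Nat. Acad. Sci. USA}, 73:286--288, 1976.

\bibitem[NSZ20a]{NSZ20a}
A.~Nejati, S.~Soudjani, and M.~Zamani.
Compositional construction of control barrier certificates for large-scale stochastic switched systems. arXiv:2005.01287, 2020.

\bibitem[NSZ20b]{NSZ20b}
A.~Nejati, S.~Soudjani, and M.~Zamani.
Compositional construction of control barrier functions for continuous-time stochastic hybrid systems. arXiv:2012.07296, 2020.

\end{thebibliography}

\section{Appendix}

\begin{proof}\textbf{(Theorem~\ref{thm:exit})}
Put $q=\psi/\lambda$, and let $S_k$ be the event that $\B(z(j))<\lambda$ for all $j\le k$. Then $\PP(S_0)=1$ and $\pi_T=1-\PP(S_T)$.

Let $q\le1$ and $u=(1-\B/\lambda)^+$. If $\B(z)<\lambda$, then~\eqref{eq:global} gives
\[
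\E\,u(z')\ge\min\{u(z),1-q\}\ge(1-q)\,u(z).
\]
Since $u$ vanishes where $\B\ge\lambda$, conditioning on the past yields
\[
\E[u(z(k+1))\mathbf 1_{S_{k+1}}]=\E[u(z(k+1))\mathbf 1_{S_k}]\ge(1-q)\,\E[u(z(k))\mathbf 1_{S_k}].
\]
As $u\le1$, we obtain $\PP(S_T)\ge(1-q)^T(1-\gamma/\lambda)$, which is~\eqref{eq:exit1}.

Let $q>\kappa$ and $\bar q=\min\{q,1\}$. If $\B(z)<\lambda$, then $\E\,\B(z')\le\psi$, so $\PP\{\B(z')\ge\lambda\}\le\bar q$ by Markov's inequality. Hence
\[
\pi_T\le1-(1-\bar q)^T=\bar q\sum_{k=0}^{T-1}(1-\bar q)^k\le q\sum_{k=0}^{T-1}(1-\kappa)^k,
\]
which is~\eqref{eq:exit2}.
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:main}(a))}
Fix $z$, put $t=\B(z)$, and let each subsystem take the next mode given by~\eqref{eq:local}. By~\eqref{eq:B} and~\eqref{eq:levels},
\begin{equation}\label{eq:now}
\B_j(z_j)\le\sigma_j(t),\qquad\|w_{ij}\|\le\|h_j(x_j)\|\le\alpha_j^{-1}(\sigma_j(t)).
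\end{equation}
So~\eqref{eq:local} gives $\E\,\B_i(z_i')\le m_i(t)$. For each $a$ in~\eqref{eq:G} and all $b\ge0$ we have $\sigma_i^{-1}(b)\le a+c_i(a)b$, and therefore
\[
\B(z')\le a+\sum_ic_i(a)\,\B_i(z_i').
\]
Taking expectations and then the infimum over $a$ gives
\[
\E\,\B(z')\le G(t)\le G(\max\{t,t_0\})\le\max\{\kappa t,\kappa t_0\}.\qedhere
\]
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:main}(b))}
We first show that the bound $G$ cannot be improved. With $\Phi$ as in~\eqref{eq:Phi} and $b\in\R_{\ge0}^N$, let $H(b)$ be the supremum of $\E\,\Phi(\xi)$ over all random vectors $\xi\ge0$ that take finitely many values and have mean $b$. Then $H\ge\Phi\ge0$, and $H$ is concave because distributions can be mixed. We claim that
\begin{equation}\label{eq:dual}
G(t)\le H(m(t))\quad\text{for }t>0,\qquad\text{where }m(t)=(m_1(t),\dots,m_N(t)).
\end{equation}

We may assume that $H(m(t))<\infty$. Since $m_i(t)\ge\kappa_i\sigma_i(t)>0$, the point $m(t)$ is interior to $\R_{\ge0}^N$. For each $b\ge0$ we can thus write $m(t)=\tau b+(1-\tau)\tilde b$ with $0<\tau<1$ and $\tilde b\ge0$, and so $\tau H(b)\le H(m(t))<\infty$. A finite concave function has a supporting affine function at each interior point of its domain. Hence there are $a\in\R$ and $\beta\in\R^N$ with $H(b)\le a+\beta\cdot b$ for all $b\ge0$, and with equality at $m(t)$. Taking $b=\sigma_i(s)e_i$ gives $s\le a+\beta_i\sigma_i(s)$ for all $s\ge0$. Thus $a\ge0$ and $c_i(a)\le\beta_i$. It follows that $G(t)\le a+\beta\cdot m(t)=H(m(t))$, which is~\eqref{eq:dual}.

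By hypothesis, $\limsup_{t\to\infty}G(t)/t\ge1$. By~\eqref{eq:dual}, there are a strictly increasing sequence $t_n\to\infty$ and finitely valued random vectors $\xi^n\ge0$ with
\begin{equation}\label{eq:bad}
\E\,\xi^n=m(t_n),\qquad\liminf_{n\to\infty}\E\,\Phi(\xi^n)/t_n\ge1.
\end{equation}
Realize all the $\xi^n$ as functions of one uniform variable $U$ on $[0,1]$, and let $\varsigma_i=U$ for every $i$.

We now build the network. Each subsystem has one mode, $k_d=1$, and
\[
X_i=\R_{\ge0},\quad W_i=\R_{\ge0}^{N-1},\quad X_{0i}=[0,\gamma_i],\quad X_{1i}=[\lambda_i,\infty),\quad h_{ij}=\alpha_i^{-1}.
\]
Its dynamics are
\[
x_i'=\begin{cases}
\xi_i^n(\varsigma_i)&\text{if }x_i=\sigma_i(t_n)\text{ and }w_{ij}=\alpha_j^{-1}(\sigma_j(t_n))\text{ for all }j\ne i,\\
0&\text{if there is no such }n.
\end{cases}
\]
The function $\B_i(x_i)=x_i$ satisfies~\eqref{eq:levels}. It also satisfies~\eqref{eq:local}: in the first case both sides equal $m_i(t_n)$, and in the second the left side is zero. So the network has the prescribed data. At the state $x=(\sigma_1(t_n),\dots,\sigma_N(t_n))$ we have $\B(x)=t_n$ and $\B(x')=\Phi(\xi^n)$. By~\eqref{eq:bad}, no constants $\kappa<1$ and $\psi$ satisfy~\eqref{eq:global} for all $n$.
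\end{proof}

\begin{proof}\textbf{(Corollary~\ref{cor:linear})}
Here $c_i(a)=1/d_i$ for every $a$, so
\[
G(t)=\sum_i\frac{m_i(t)}{d_i}=\sum_i\max\Big\{\theta_it,\frac{\psi_i}{d_i}\Big\}.
\]
Since $\theta_i\ge\kappa_i>0$, this equals $t\sum_i\theta_i$ for $t\ge t_0:=\max_i\psi_i/(d_i\theta_i)$. If $\sum_i\theta_i<1$, Theorem~\ref{thm:main}(a) gives the stated constants.

If $\sum_i\theta_i\ge1$, take independent noises $\varsigma_i$, uniform on $[0,1]$. Put $t_n=n$ and $\xi_i^n=n\,m_i(n)\mathbf 1\{\varsigma_i\le1/n\}$. Counting only the outcomes in which exactly one coordinate is nonzero gives
\[
\E\,\Phi(\xi^n)\ge\Big(1-\frac1n\Big)^{N-1}\sum_i\frac{m_i(n)}{d_i}\ge\Big(1-\frac1n\Big)^{N-1}n.
\]
So~\eqref{eq:bad} holds, and the preceding construction gives a network with independent noises for which $\B$ is not an ABC.
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:path})}
Put $t=\B(z)$ and take the next modes given by Assumption~\ref{ass:path}. By~\eqref{eq:now} and~\eqref{eq:margin}, $\B_i(z_i')\le\max\{\sigma_i(\theta t),\Psi_i\}$ almost surely. Hence $\B(z')\le\theta t+\phi(\sum_i\Psi_i)$. Jensen's inequality in one variable gives
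\[
\E\,\B(z')\le\theta t+\phi\Big(\sum_i\bar\psi_i\Big)=\frac\theta\kappa\,\kappa t+\Big(1-\frac\theta\kappa\Big)\psi\le\max\{\kappa t,\psi\}.\qedhere
\]
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:dwell})}
We have $\B(x,p,l)\ge\B_p(x)$, with equality for $l=0$. So~\eqref{eq:levels} holds with $\alpha=\min_p\alpha_p$, $\gamma=\max_p\gamma_p$ and $\lambda=\min_p\lambda_p$. Every admissible transition satisfies
\[
\B(z')\le\kappa_p^{-(l+1)/\epsilon}\B_p(x').
\]
Without a switch, this is because $l'\le l+1$. With a switch, $l'=0$, $l+1=k_d$, and $\mu\le\kappa_p^{-k_d/\epsilon}$ by~\eqref{eq:dwell}. Taking expectations and using $l+1\le k_d$ gives
\[
\E\,\B(z')\le\max\big\{\kappa_p^{1-1/\epsilon}\B(z),\ \kappa_p^{-k_d/\epsilon}\rho_p(\|w\|),\ \kappa_p^{-k_d/\epsilon}\psi_p\big\}.
\]
Thus~\eqref{eq:local} holds with $\kappa=\max_p\kappa_p^{1-1/\epsilon}<1$, $\rho=\max_p\kappa_p^{-k_d/\epsilon}\rho_p$ and $\psi=\max_p\kappa_p^{-k_d/\epsilon}\psi_p$.
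\end{proof}

\end{document}
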